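# Spurious Limits of Weakly Penalized Physics-Informed Neural Networks for the Hard-Sphere Boltzmann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimate of Abdo, Chai, Hu and Yang for physics-informed neural networks (PINNs) approximating the Boltzmann equation relies on an $H^2$ penalty. We ask how weak the penalty may be if one wants only convergence. For hard spheres, we construct a rough perturbation of the Maxwellian, arbitrarily small in $L^\infty_xL^2_\xi$, from which two exact solutions start. One obeys the hypothesis of their theorem. The other has a sign-changing density and is continuous in time with values in $H^{s_0}$, for a small absolute $s_0>0$. The construction applies to the full equation and to its truncation to a velocity cube of diameter at least 12. In the latter case the initial density is positive. Thus networks with vanishing residuals and bounded $H^{s_0}$ penalty can converge strongly to the wrong solution. On such a cube the example is sharp in the scale $L^p_tL^q_xL^{q'}_\xi$, $1\le p<\infty$, $3<q<\infty$: a bound in this norm guarantees $L^1$ convergence to the regular solution exactly when $1/p+3/q\le1$.

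## 1. Introduction

A PINN is trained by making the residual of an equation small. For a nonlinear equation, error estimates usually also need an a priori bound on the network, which is supplied by a penalty. For the Boltzmann equation near a Maxwellian, Abdo, Chai, Hu and Yang [1] penalize the $L^2_tH^2_{x,\xi}$ norm, although the equation is of first order.

One might expect that a weaker penalty affects only the rate. Any positive Sobolev order gives compactness, limits of networks with vanishing residual solve the equation, and a small regular solution should be the only one with its initial datum. We show that this last step fails. A network need not represent a nonnegative density, and among sign-changing densities weak–strong uniqueness is false.

### 1.1. Preliminaries

Write $D=\partial_t+\xi\cdot\nabla_x$, $\xi=(\xi_\perp,\xi_3)$, $x=(x_\perp,x_3)$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $M=(2\pi)^{-3/2}e^{-|\xi|^2/2}$. The hard-sphere operator is $Q(f,f)=Q^+(f,f)-\nu[f]f$, where $\nu[f]=\int|\xi-\xi_*|f(\xi_*)\,d\xi_*$ and

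$$
Q^+(f,g)=\frac1\pi\iint f(\xi_1)g(\xi_2)\,\delta\big((\xi-\xi_1)\cdot(\xi-\xi_2)\big)\,d\xi_1d\xi_2
=\frac1\pi\int\frac{f(\xi_1)}{|\xi-\xi_1|}\Big(\int_\Pi g\Big)d\xi_1 .\tag{1.1}
$$

Here $\Pi$ is the plane through $\xi$ orthogonal to $\xi-\xi_1$.

Let $Q_R$ be the centered cube of diameter $R$, and let $Q_\infty=\mathbb R^3$. We study

$$
DF=Q(F,F)\quad\text{on }[0,T]\times\mathbb T^3\times Q_R,\qquad F=M+M^{1/2}u\chi_{Q_R}.\tag{1.2}
$$

A *solution* is a function $u\in C([0,T];L^2)$ such that (1.2) holds along almost every characteristic, and $M^{-1/2}Q^+(|F|,|F|)$ and $M^{-1/2}\nu[|F|]|F|$ belong to $L^1_tL^2_{x,\xi}$. It is *regular* if $\langle\xi\rangle^{1/2}u\in L^\infty_{t,x}L^2_\xi$. This is the hypothesis of [1, Theorem 4.1].

### 1.2. PINNs for the Boltzmann equation

Let $R<\infty$ and let $\widehat u$ be a network on $[0,T]\times[-\pi,\pi]^3\times Q_R$. The PDE residual of [1] is

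$$
\mathcal R_i=M^{-1/2}\big(D\widehat F-Q(\widehat F,\widehat F)\big),\qquad \widehat F=M+M^{1/2}\widehat u\chi_{Q_R}.
$$

Let $\mathcal E_G^i$, $\mathcal E_G^t$ and $\mathcal E_G^b$ be the $L^2$ norms of $\mathcal R_i$, of $\widehat u(0)-u(0)$, and of the sum of the squared jumps of $\widehat u$ between opposite faces in $x$. With a penalty of order $s$, the generalization error is

$$
\mathcal E_G^2=(\mathcal E_G^i)^2+(\mathcal E_G^t)^2+(\mathcal E_G^b)^2+\lambda(1+R)\int_0^T\|\widehat u\|_{H^s_{x,\xi}}^2dt .
$$

The total error is $\mathcal E=\|u-\widehat u\|_{L^2([0,T]\times\mathbb T^3\times Q_R)}$. For $s=2$ and a regular solution $u$ of the full equation, the estimate of [1] reads

$$
\mathcal E^2\le C\mathcal E_G^2\exp(C\mathcal E_G^2/\lambda),\qquad\text{provided}\quad
\int_0^T\!\!\int_{\mathbb T^3}\int_{\mathbb R^3\setminus Q_R}\langle\xi\rangle u^2\le\mathcal E_G^2 .\tag{1.3}
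$$

We also consider the penalties

$$
\|\widehat u\|_{p,q}=\|\widehat u\|_{L^p_tL^q_xL^{q'}_\xi},\qquad 1\le p<\infty,\quad 3<q<\infty,\quad \tfrac1q+\tfrac1{q'}=1 .
$$

### 1.3. Main results

For $12\le R\le\infty$, Theorem 4.1 gives a small regular solution $u$ of (1.2) and a different solution $w\in C_tH^{s_0}$ with the same datum. Moreover, $\|w\|_{p,q}<\infty$ whenever $1/p+3/q>1$. The datum is rough: it is only shown to be bounded by a small multiple of $(1+|\xi_\perp|^{-1/2})e^{-|\xi|^2/10}$. We prove that the initial density is positive when $R<\infty$.

Theorem 5.1 deduces that tanh networks with vanishing residuals and bounded penalties can converge to $w$, and that (1.3) fails for $0\le s\le s_0$. These networks are constructed, and we do not claim that training finds them. In the other direction, Theorem 5.2 gives an $L^1$ error estimate for $R<\infty$ and $1/p+3/q\le1$. This covers the $H^1$ penalty.

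The mechanism is as follows. In a thin beam of negative density, the loss term amplifies particles that travel along the beam, while most scattered particles escape sideways. Near time $2^{-n}$, one such beam amplifies a tiny seed into a larger beam moving the opposite way. The new beam does the same near time $2^{-n+1}$. The chain has no first member, and at $t=0$ only the seeds are present.

Each beam also amplifies errors, by a large power of $2^n$. We therefore prescribe each beam in the middle of its life, solve for the scattered particles forward in time, and solve for the background backward in time.

### 1.4. Related literature

Ko, Son, Cho and Lee [13] showed that the unweighted $L^2$ loss does not control the error for the BGK model.

Chen and Holmer [6] found that, on thin tubes, the Boltzmann loss term can dominate the gain term. We use this idea. It leads to the failure of uniform continuity of the solution map in $H^s_x$ for $s<1$, also for hard spheres [5] and near equilibrium [9]. Those results compare different data.

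Nonuniqueness of nonnegative renormalized solutions was proved in [15], for a datum made of concentrated jets. Cold axial jets, their separation from the scattered particles, and a weight singular on the velocity axis all appear there, as they do here. In [15] the jets belong to the datum and the gain term drives the growth. Our beams are absent from the datum, which allows one of the two solutions to be small and regular.

Lions' weak–strong uniqueness theorem [14] concerns nonnegative solutions. Uniqueness theorems based on dispersive estimates are proved in [4, 7, 8], and Theorem 5.2 is in their spirit. We know of no earlier example of a second $C_tL^2$ solution branching from a regular one.

### 1.5. Organization of the paper

Section 2 estimates the collision operators on thin beams, and Section 3 analyzes the crossing of two beams. Section 4 constructs the second solution. Section 5 contains the lower and upper bounds for networks, and Section 6 concludes.

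## 2. Estimates for the Nonlocal Operators on Thin Beams

A *line* is a characteristic with $\xi_\perp\neq0$. Time integrals of functions on phase space are taken along lines. Beams are indexed by $n\ge N$, where $N$ is large and chosen last. Constants may depend on $T$ but not on $n$ or $N$, and $o(1)$ tends to zero uniformly as $N\to\infty$. Set

$$
t_n=2^{-n},\quad \sigma_n=(-1)^n,\quad \varepsilon_n=2^{-\sqrt n},\quad \ell_n=\varepsilon_nt_n,\quad \eta_n=t_n^3,\quad d_n=\eta_nt_n/50,
$$

$$
t_n^\pm=t_n\pm2\ell_n,\qquad I_n=[t_n^-,t_n^+],\qquad T_n=\varepsilon_n^{-3/2}t_n .
$$

We often use that $n^C\varepsilon_n^c$ and $\varepsilon_n^{-C}t_n^c$ are summable for all $c,C>0$.

Let $\alpha_n(t,x)=(t-\frac43t_n-\sigma_nx_3)/\ell_n$. We label a line by the values $\alpha_n^0$ and $y_n^0$ that $\alpha_n$ and $x_\perp/d_n$ take on it at time $t_n$. Beam $n$ is the set

$$
S_n=\{t_n^-\le t\le T,\ 0\le\alpha_n^0\le1,\ |y_n^0|\le2,\ \xi\in\Xi_n\},\qquad
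\Xi_n=\{|\xi_\perp|\le\eta_n,\ |\xi_3-\sigma_n|\le\varepsilon_n^2\}.
$$

It is defined for $x\in\mathbb R^3$ and projected to the torus, where it is too small to overlap itself. Put

$$
\widehat G_n=\frac{\chi_{S_n}}{\ell_n|\Xi_n|},\qquad b_n(t,x)=\frac{t_n}{t^2}\,\chi_{\{t\ge t_n/2,\ |x_\perp|\le2\eta_nt\}} .
$$

At fixed $(t,x)$, the velocities in $S_n$ have $\xi_\perp$ in a disc of radius $C\eta_nt_n/t$, and there are none if $b_n=0$. Hence

$$
\int\widehat G_n\,d\xi\le C\varepsilon_n^{-1}b_n,\qquad \|\widehat G_n(t)\|_{L^2}^2\le C\varepsilon_n^{-3}t_n,\qquad \|b_n(t)\|_{L^2_x}\le C\eta_n .\tag{2.1}
$$

In particular,

$$
\int_{T_n}^T\nu[\widehat G_n]\,dt\le C\varepsilon_n^{1/2}\ \text{ if }|\xi|\le2,\qquad
\int_0^T\nu[\widehat G_n]\,dt\le C\varepsilon_n\ \text{ if }|\xi-\sigma_ne_3|\le C\varepsilon_n^2 .\tag{2.2}
$$

Let $\omega=1+|\xi_\perp|^{-1/2}$ and $m_a=\omega e^{-a|\xi|^2}$.

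**Proposition 2.1.** *For $\frac13\le a\le\frac12$ and $N\le j\le n$,*

$$
\nu[m_a]\le C\langle\xi\rangle,\qquad Q^+(m_a,m_a)\le C\langle\xi\rangle e^{-a|\xi|^2},\tag{2.3}
$$

$$
Q^+(\widehat G_n,m_a)\le Cn\varepsilon_n^{-3}b_ne^{-a|\xi|^2},\qquad
Q^+(\widehat G_n,\widehat G_j)\le Cn\varepsilon_n^{-6}t_n^{-1}b_n\chi_{\{|\xi|\le2\}},\tag{2.4}
$$

$$
\int_0^Tb_n\,dt\le C\eta_n^{1/2}\omega(\xi).\tag{2.5}
$$

*Proof.* The bound on $\nu[m_a]$ is immediate. Let $\mathbf n$ be the unit normal of $\Pi$. Then $\Pi$ has distance $|\xi\cdot\mathbf n|$ from the origin, and

$$
|\xi_1|^2+(\xi\cdot\mathbf n)^2=|\xi|^2+(\xi_1\cdot\mathbf n)^2 .
$$

Some unit vector $\mathbf e$ parallel to $\Pi$ is orthogonal to $e_3$, and $|\xi_{2\perp}|\ge|\xi_2\cdot\mathbf e|$. Therefore

$$
\int_\Pi m_a\le Ce^{-a(\xi\cdot\mathbf n)^2}.\tag{2.6}
$$

For (2.3), use $2\omega(\xi_1)\omega(\xi_2)\le\omega(\xi_1)^2+\omega(\xi_2)^2$ and $\omega^2\le4+4|\xi_\perp|^{-1}\chi_{\{|\xi_\perp|<1\}}$. The constant part is handled by the identity $Q^+(g,g)=\nu[g]g$ for $g=e^{-a|\xi|^2}$. The singular part is at most

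$$
Ce^{-a|\xi|^2}\int_{|\xi_{1\perp}|<1}\frac{e^{-a(\xi_1\cdot\mathbf n)^2}}{|\xi_{1\perp}|\,|\xi-\xi_1|}\,d\xi_1 .
$$

Without the Gaussian factor, each piece of the cylinder of unit length contributes $O(1)$, by Hölder's inequality with exponents $7/4$ and $7/3$. Since $|\xi_1\cdot\mathbf n|\ge|\xi-\xi_1|-|\xi|$, the integral is $O(\langle\xi\rangle)$.

For (2.4), integrate first in the axial components of the beam velocities, over $[-2,2]$. In the first bound, (2.6) is at most $Ce^{-a|\xi|^2}$, and $|\xi-\xi_1|^{-1}$ gives $C\log(2+|(\xi-\xi_1)_\perp|^{-1})$. In the second, the delta function gives $C\log(2+|(\xi-\xi_1)_\perp\cdot(\xi-\xi_2)_\perp|^{-1})$. Both logarithms have mean $O(n)$ over the transverse discs, whose radii are at least $ct_n^4$. It remains to use $b_j\le4/t_n$ and $|\xi|^2\le|\xi_1|^2+|\xi_2|^2$.

During $[\tau,2\tau]$ with $\tau\le T$, a line enters the tube $|x_\perp|\le4\eta_n\tau$ at most $C(1+|\xi_\perp|\tau)$ times. Each visit lasts at most $C\eta_n\tau/|\xi_\perp|$. The fraction of time spent in the tube is thus at most $C\min(1,\eta_n\omega^2)$. Summing over dyadic $\tau\ge t_n/2$ gives (2.5). $\square$

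We say that a line *meets* beam $n$ at time $t$ if $(t,x(t))$ lies in the projection of $S_n$.

**Lemma 2.2.** *Let $j\ne n$ and $l=\min(n,j)$. Suppose a line with $|\xi_3-\sigma_n|\le3\varepsilon_l^2$ meets beam $n$ at time $\tau$ and beam $j$ at time $t$, where $\tau\le t\le T_l$. Then $|j-n|=1$ and $t\in I_l$.*

*Proof.* For both $i=n$ and $i=j$,

$$
\sigma_ix_3(t)=t-\tfrac43t_i-\ell_ia_i+O(\varepsilon_l^2t),\qquad 0\le a_i\le1,
$$

and $\varepsilon_l^2t=o(1)t_l$. This is impossible if $\sigma_n=\sigma_j$. Otherwise, adding the two relations gives

$$
2t=\tfrac43(t_n+t_j)+\ell_na_n+\ell_ja_j+O(\varepsilon_l^2t).
$$

If $|j-n|\ge3$, then $t\le(\frac34+o(1))t_l<t_l^-$, a contradiction. If $|j-n|=1$, then $|t-t_l|\le(1+o(1))\ell_l$. $\square$

## 3. The Crossing of Two Beams

### 3.1. An exactly solvable model

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $k_n=10^5n$, define

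$$
V_n(\beta,y)=\int_0^{k_n(1-\vartheta(\beta)^{k_n})}\vartheta\big(r-k_n(2-|y|^2)\big)\,dr,\qquad \psi_n=\partial_\beta V_n .
$$

The profile $\psi_n$ has the following properties.

- It is supported in $[0,1]\times\{|y|\le2\}$.
- It satisfies $0\le\psi_n(\beta,y)\le\psi_n(\beta,0)$, with equality on the right for $|y|\le1$.
- It and its derivatives up to order two are bounded by $n^C\vartheta(\beta)^{k_n-3}$.
- It is tapered, in the sense that

$$
V_n(\beta,y)\ge V_n(\beta,0)-1\qquad\text{wherever }\psi_n(\beta,y)>0.\tag{3.1}
$$

In *crossing $n$*, which takes place during $I_n$, beam $n+1$ amplifies beam $n$. We use the variables $(\alpha,\beta,y)=(\alpha_{n+1},\alpha_n,x_\perp/d_n)$, which satisfy

$$
\ell_{n+1}\alpha+\ell_n\beta=2(t-t_n).\tag{3.2}
$$

Let $\widetilde\psi(\alpha,y)$ be the mean of $\psi_{n+1}(\alpha,\cdot)$ over the disc with center $16y$ and radius $50$. Put $k=k_{n+1}$, $U=\int_\alpha^\infty\widetilde\psi\,d\alpha'$ and $V=V_n$, so that $0\le U,V\le k$. For $|y|\le3$ the disc contains the support of $\psi_{n+1}(\alpha,\cdot)$. Thus

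$$
\widetilde\psi(\alpha,y)\le\widetilde\psi(\alpha,0)\ \text{ for all }y,\qquad U(\alpha,y)=U(\alpha,0)\ge\frac{k\,\vartheta(\alpha)^k}{2500}\ \text{ for }|y|\le3.\tag{3.3}
$$

Define $W=e^U-1+e^{-V}$, $Z=(e^U-1)e^V$, and

$$
A^+=U-\log W,\qquad A^-=-V-\log W=-\log(1+Z),\qquad g^+=\widetilde\psi e^{A^+},\qquad g^-=\psi_ne^{A^-}.
$$

Then $0\le A^+\le V$ and $-2k\le A^-\le-U$. Differentiation gives

$$
\partial_\beta A^+=g^-,\qquad \partial_\alpha A^-=g^+ .\tag{3.4}
$$

This is the classical explicit solution of $\partial_\beta g^+=g^+g^-=\partial_\alpha g^-$; see [11].

**Lemma 3.1.** *The functions $A^\pm$, $g^\pm$ and their gradients are $O(n^C)$, and*

$$
\vartheta(\alpha')^{k-3}e^{A^+(\alpha,\beta,y)}\le C\qquad\text{if }|\alpha'-\alpha|\le C\varepsilon_n .\tag{3.5}
$$

*With a subscript $0$ denoting evaluation at $y=0$,*

$$
g^+\le g_0^+,\qquad A^+\le A_0^+,\qquad \int_{\mathbb R}\sup_y(g^--g_0^-)\,d\beta\le1,\qquad A^-\le A^-_0+1\ \text{ where }\psi_n>0.\tag{3.6}
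$$

*Proof.* For $|y|>2$ we have $\log W=U$ and $V=A^+=g^-=0$, so the claims follow from (3.3). Let $|y|<3$, where $U$ does not depend on $y$. Then

$$
\vartheta(\alpha)^{k-3}\le e^3\big(\vartheta(\alpha)^k+e^{-k}\big)\le C(U+e^{-V}).
$$

This gives $\vartheta(\alpha)^{k-3}e^U\le CW$ if $U\le1$. For $U\ge1$ the same bound follows from $e^U\le2W$. Hence the derivatives of $W$ up to order two are bounded by $n^CW$, which proves the first claim. We also obtain (3.5) for $\alpha'=\alpha$, and the general case follows from the gradient bound.

The first two inequalities in (3.6) hold because $A^+$ increases with $V$. Where $\psi_n>0$, (3.1) gives $Z\ge Z_0/e$. This proves the last inequality, and also $g^-\le\partial_\beta V_0/(1+Z_0/e)$. If $U=0$ the third inequality is trivial. Otherwise $\partial_\beta V_0=\partial_\beta\log Z_0$, and we use

$$
\int_0^\infty\Big(\frac1{1+r/e}-\frac1{1+r}\Big)\frac{dr}r=1.\qquad\square
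$$

### 3.2. Approximate beams

Define $A_n$ on $S_n$ as follows. It equals $A^-$ of crossing $n$ during $I_n$, zero between $I_n$ and $I_{n-1}$, and $A^+$ of crossing $n-1$ during $I_{n-1}$. Afterwards it is constant along lines. For $n=N$ it is zero after $I_N$, and all references to crossing $N-1$ are to be omitted.

By (3.2), $U=0$ on $S_n$ at time $t_n^+$, and $V=0$ on $S_{n+1}$ at time $t_n^-$. So $A_n$ is continuous along lines. Put

$$
P_n=\psi_n(\alpha_n^0,y_n^0)\widehat G_n,\qquad \overline G_n=P_ne^{A_n}.
$$

**Lemma 3.2.** *We have $\overline G_n\le n^C\widehat G_n$ and $\overline G_n(t_n^-)\le t_n$. During $I_n$,*

$$
\begin{aligned}
\nu[\overline G_{n+1}]&=2g^+/\ell_{n+1}+O(n^C/t_n)&&\text{if }|\xi-\sigma_ne_3|\le C\varepsilon_n^2,\\
\nu[\overline G_n]&=2g^-/\ell_n+O(n^C/t_n)&&\text{if }|\xi-\sigma_{n+1}e_3|\le C\varepsilon_n^2 .
\end{aligned}\tag{3.7}
$$

*The same two expansions hold for $DA_n$ on $S_n$ and for $DA_{n+1}$ on $S_{n+1}$, respectively.*

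*Proof.* During $I_n$, up to errors $O(\varepsilon_n)$,

$$
(\alpha_n^0,y_n^0)=(\beta,y)\ \text{ on }S_n,\qquad (\alpha_{n+1}^0,y_{n+1}^0)=(\alpha,\,16y-50\xi_\perp/\eta_{n+1})\ \text{ on }S_{n+1}.
$$

The first bound now follows from $A^-\le0$ and (3.5). At time $t_n^-$ on $S_n$ we have $\alpha<0$ and $|y|\le3$. Hence $A_n\le-U\le-40n$, while $P_n\le t_n^{-8}$. This gives the second bound.

Integrate in $\xi$, and use the mean value theorem together with (3.5). We find

$$
\ell_{n+1}\int\overline G_{n+1}\,d\xi=g^++O(n^C\varepsilon_n),\qquad \ell_n\int\overline G_n\,d\xi=g^-+O(n^C\varepsilon_n).
$$

The relative speeds are $2+O(\varepsilon_n^2)$, so (3.7) follows.

On $S_n$ we have $D\alpha=2/\ell_{n+1}+O(1/t_n)$ and $|D\beta|+|Dy|\le C/t_n$. With (3.4) this gives the expansion of $DA_n$. The case of $DA_{n+1}$ is the same. $\square$

Corrections to the beams will be measured with weights adapted to the crossing. Let $z=-A^-$ and $J=100$, and set

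$$
\kappa^+=\exp\Big(J^2\int_0^z\frac{r\,dr}{e^r-1}\Big),\qquad \kappa^-=\kappa^+\Big(Jz+\frac1{Jk}\Big).
$$

These functions lie between $c/n$ and $Cn$, and their gradients are $O(n^C)$. Define

$$
\kappa_n=\begin{cases}\varepsilon_n^{1/2}\kappa^-&\text{in crossing }n,\\ \varepsilon_n^{1/2}&\text{between }I_n\text{ and }I_{n-1},\\ \varepsilon_{n-1}^{1/2}\kappa^+&\text{in crossing }n-1,\\ C_1&\text{after }I_{n-1}\ (\text{after }I_N\text{ if }n=N),\end{cases}
$$

where $C_1=1+10T\sup_{|\xi|\le2}\nu[M+2m_{1/3}]$.

**Lemma 3.3.** *Along every line of $S_n$,*

$$
\int_t^{t_n^+}\nu[\kappa_{n+1}\overline G_{n+1}]\le\frac{\kappa_n(t)}{40}\quad(t\in I_n),\qquad
\int_{t_{n-1}^-}^t\nu[\kappa_{n-1}\overline G_{n-1}]\le\frac{\kappa_n(t)}{40}\quad(t\in I_{n-1}).
$$

*Proof.* We have $\partial_\alpha z=-g^+$ and $\partial_\beta z=(e^z-1)g^-$. The second identity gives $Jz\kappa^+g^-=J^{-1}\partial_\beta\kappa^+$. Since $\kappa^+$ increases with $z$ and $\int g^-d\beta\le k$,

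$$
\int_\alpha^\infty g^+\kappa^+d\alpha'\le z\kappa^+\le\frac{\kappa^-}J,\qquad \int_{-\infty}^\beta g^-\kappa^-d\beta'\le\frac{2\kappa^+}J .
$$

Now insert (3.7). In the first integral of the lemma, $\beta$ and $y$ vary by $O(\varepsilon_n)$ along the line. In the second, $\alpha$ and $y$ do. The resulting errors are $O(n^C\varepsilon_n^{3/2})=o(1)\kappa_n$. $\square$

### 3.3. Scattered particles

For functions $\phi_n$ on $S_n$ with $|\phi_n|\le\kappa_n$, set

$$
G_n=\overline G_ne^{\phi_n}\le n^C\widehat G_n,\qquad G=\sum_{n\ge N}G_n,\qquad B(\tau,t)=\int_\tau^t\nu[G]\ge0 .\tag{3.8}
$$

The factor $e^B$ can be a large power of $t_n^{-1}$. The next result shows that particles scattered from the beams are strongly amplified only where few of them are produced. This is the purpose of the taper (3.1).

**Proposition 3.4.** *Along every line,*

$$
e^{B(\tau,T)}Q^+(G_n,G_j)(\tau)\le(nj)^CQ^+(\widehat G_n,\widehat G_j)(\tau).
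$$

*Where the left side is nonzero, $B(\tau,T)\le C\min\{n+j,\log2\omega\}$ with an absolute constant $C$.*

*Proof.* Fix $\xi_1,\xi_2$ with $(\xi-\xi_1)\cdot(\xi-\xi_2)=0$ and $G_n(\tau,x,\xi_1)G_j(\tau,x,\xi_2)>0$. By symmetry we may assume $|\xi_3-\xi_{1,3}|\le|\xi_3-\xi_{2,3}|$. Then $|\xi|\le2$, and orthogonality gives

$$
|\xi_3-\xi_{1,3}|\le|\xi_\perp|+\max(\eta_n,\eta_j)\le|\xi_\perp|+8\tau^3 .
$$

Consider the contribution of beam $i$ to $B(\tau,T)$. Times after $T_i$ contribute at most $i^C\varepsilon_i^{1/2}$, by (2.2). If $|\xi_\perp|\ge\varepsilon_i^2$, all times together contribute at most $i^C\varepsilon_i^{-2}\eta_i^{1/2}$, by (2.5).

In the remaining case $\tau\le T_i$ and $|\xi_\perp|<\varepsilon_i^2$, so $|\xi_3-\sigma_n|\le3\varepsilon_{\min(n,i)}^2$. We apply (2.2) if $i=n$, and Lemma 2.2 otherwise. Altogether,

$$
B(\tau,T)\le o(1)+B_1+B_2,\qquad B_1=\int_{I_n\cap[\tau,T]}\nu[G_{n+1}],\quad B_2=\int_{I_{n-1}\cap[\tau,T]}\nu[G_{n-1}].
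$$

The terms $B_1,B_2$ can be dropped unless $|\xi-\sigma_ne_3|\le C\varepsilon_n^2$ and $\tau\le t_{n-1}^+$. We assume these conditions, so that (3.7) applies. The variable $y$ may now change greatly along the line, but (3.6) is uniform in $y$.

If $\tau\in I_n$, then (3.4) and (3.6) give

$$
B_1\le-A_0^-(\alpha(\tau),\beta(\tau))+o(1)\le-A_n(\tau,x,\xi_1)+2 .
$$

In crossing $n-1$ the line satisfies $\alpha=\alpha^0+O(\varepsilon_n)$, where $\alpha^0$ is the label $\alpha_n^0$ of $(\tau,x,\xi_1)$. The same two formulas give

$$
B_2\le A_0^+(\alpha^0,\infty)-\chi_{\{\tau\in I_{n-1}\}}A_n(\tau,x,\xi_1)+2 .
$$

In all cases $A_n+B_1+B_2\le A_0^+(\alpha^0,\infty)+4$. By (3.5),

$$
G_n(\tau,x,\xi_1)e^{B(\tau,T)}\le n^C\widehat G_n(\tau,x,\xi_1).
$$

Integrating in $\xi_1,\xi_2$ proves the first claim.

These bounds also give $B_1+B_2\le3k_{n+1}+4$. If $\omega\le\eta_n^{-1/4}$, then $B_1+B_2\le1$ by (2.5). This proves the second claim. $\square$

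## 4. A Second Solution

**Theorem 4.1.** *There is an absolute constant $s_0\in(0,\frac12)$ with the following property. Let $T>0$, $\delta>0$ and $12\le R\le\infty$. Then (1.2) has two solutions $u\neq w$ with the same initial datum $u_0$, such that:*

1. *$|u|\le\delta(1+|\xi_\perp|^{-1/2})e^{-|\xi|^2/10}$; in particular, $u$ is regular.*
2. *$w\in C([0,T];H^{s_0}(\mathbb T^3\times Q_R))$.*
3. *$\|w\|_{p,q}<\infty$ for all $1\le p<\infty$ and $3<q<\infty$ with $1/p+3/q>1$.*
4. *If $R<\infty$, then $M+M^{1/2}u_0>0$ almost everywhere.*

For the Sobolev bound we need the following consequence of velocity averaging [10] and of the smoothing property of $Q^+$ [2, 14]. For $\theta=(\theta',\theta'')\in\mathbb R^6$ with $|\theta|\le1$, let

$$
\Delta_\theta f=f(t,x+\theta'+t\theta'',\xi+\theta'')-f(t,x,\xi).
$$

This difference compares the values of $f$ on two lines.

**Lemma 4.2.** *Suppose that, for every $r\ge0$, the map $t\mapsto\langle\xi\rangle^rf(t,x+t\xi,\xi)$ has bounded variation with values in $L^2(\mathbb T^3\times\mathbb R^3)$. Then*

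$$
\|\langle\xi\rangle^{-1}\Delta_\theta\nu[f]\|_{L^1_{t,x}L^\infty_\xi}+\|\Delta_\theta Q^+(f,f)\|_{L^1_{t,x}L^2_\xi}\le C_f|\theta|^{1/8}.
$$

*Proof.* The Fourier transform of $f_0(x-t\xi,\xi)$ is $\widehat f_0(\mathbf k,\zeta+t\mathbf k)$, and $\int\langle\zeta-t\mathbf k\rangle^{-2}dt\le C/|\mathbf k|$. By Duhamel's formula and Minkowski's inequality, $\langle\xi\rangle^3f\in L^2_tH_x^{1/2}H_\xi^{-1}$.

For a test function $\varphi$, the pairing $\int Q^+(f,g)\varphi$ integrates $f(\xi_1)g(\xi_2)|\xi_1-\xi_2|$ against the mean of $\varphi$ over the sphere with diameter $[\xi_1,\xi_2]$. That mean is bounded and Lipschitz in $\xi_1$ when $\varphi\in H^3$. Hence

$$
\|Q^+(f,g)\|_{H^{-3}}\le C\|\langle\xi\rangle^3f\|_{H^{-1}}\|\langle\xi\rangle^3g\|_{L^2},\qquad |\nu[f]|\le C\langle\xi\rangle\|\langle\cdot\rangle^3f\|_{H^{-1}} .
$$

So $x$-differences of $Q^+(f,f)$ are $O(|\theta|^{1/2})$ in $L^1_{t,x}H^{-3}_\xi$. By [2], there is an $r$ such that $\|Q^+(f,f)\|_{H^1_\xi}\le C\|\langle\xi\rangle^rf\|_{L^2_\xi}^2$. This controls the $\xi$-differences, and interpolation gives the exponent $1/8$ for the $x$-differences. For $\nu[f]$ we use the bound above and $|\nabla_\xi\nu[f]|\le\|f\|_{L^1_\xi}$. $\square$

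*Proof of Theorem 4.1.*

**Step 1. The system.** We seek $F=E-G$, with $G$ as in (3.8) and $E=M+h_1+h_2$. The functions $h_1,h_2$ vanish outside $Q_R$. For $\xi\in Q_R$ we require

$$
\phi_n(t)=\int_{t_n^+}^t\big(\nu[G]-DA_n-\nu[E]\big)\,d\tau\qquad\text{on }S_n,\tag{4.1}
$$

$$
h_1(t)=\int_0^te^{B(\tau,t)}Q^+(G,G)\,d\tau,\tag{4.2}
$$

$$
h_2(t)=-\int_t^Te^{-B(t,\tau)}\big(\nu[G]M-2Q^+(G,E)+Q(E,E)\big)\,d\tau-\sum_{t_n^->t}e^{-B(t,t_n^-)}G_n(t_n^-).\tag{4.3}
$$

Note that $Q_R$ contains the ball $|\xi|\le3$. Away from the times $t_n^-$, these equations give

$$
DG=-\nu[F]G,\qquad DE=-\nu[F]E+Q^+(F,F).
$$

At the times $t_n^-$ the jumps of $E$ and $G$ cancel. Only finitely many $G_n$ are nonzero on a given line. Thus $DF=Q(F,F)$ along every line with $\xi\in Q_R$.

**Step 2. The fixed point.** Let $m=e^{-\mu t}m_{a(t)}$ with $a(t)=\frac25+\frac t{20T}$. Put $\|h\|=\sup|h|/m$ and $\|\phi\|=\sup_n\sup|\phi_n|/\kappa_n$. Then

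$$
\int_t^T\langle\xi\rangle m\,d\tau\le\frac{\langle\xi\rangle}{\mu+|\xi|^2/(20T)}\,m(t).
$$

By (2.3) we can fix $\mu=\mu(T)$ such that

$$
\int_t^T|Q(M+h,M+h)-Q(M+h',M+h')|\,d\tau\le\tfrac14\|h-h'\|\,m(t)\qquad\text{if }\|h\|,\|h'\|\le2.\tag{4.4}
$$

Given $\|\phi\|\le1$ and $\|h_2\|\le1$, define $h_1$ by (4.2). Let $\widetilde\phi$ and $\widetilde h_2$ be the right sides of (4.1) and (4.3). A prime will denote a second choice of $(\phi,h_2)$.

*Estimation of $h_1$.* By Proposition 3.4, (2.4) and (2.5),

$$
0\le h_1\le\sum_{n\ge N}n^C\varepsilon_n^{-6}t_n^{-1}\eta_n^{1/2}\,\omega\chi_{\{|\xi|\le2\}}=o(1)m .
$$

Differentiating (4.2) along the segment from $\phi$ to $\phi'$ multiplies the integrand by at most $C(1+B)\|\phi-\phi'\|$. By the second part of Proposition 3.4, $\|h_1-h_1'\|\le o(1)\|\phi-\phi'\|$.

*Estimation of $\widetilde h_2$.* The exponentials in (4.3) are at most $1$. By (2.1), (2.4), (2.5) and Lemma 3.2, the terms containing $G$ contribute $o(1)m$. Since $Q(M,M)=0$, (4.4) gives $\|\widetilde h_2\|\le\frac14\|h_2\|+o(1)$. We may therefore restrict $h_2$ to an invariant ball of radius $o(1)$.

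The difference $\widetilde h_2-\widetilde h_2'$ obeys a formula of the form (4.3). It contains the differences of the sources and jumps, and the extra source $\nu[G-G']\widetilde h_2'$. We have $|G-G'|\le C\|\phi-\phi'\|G$ and

$$
\int_t^Te^{-B(t,\tau)}\nu[G]\,m\,d\tau\le m(t).
$$

As $\|\widetilde h_2'\|=o(1)$, it follows that

$$
\|\widetilde h_2-\widetilde h_2'\|\le\tfrac13\|h_2-h_2'\|+o(1)\|\phi-\phi'\| .
$$

*Estimation of $\widetilde\phi$.* We split the integral in (4.1) into five parts, and recall that $\kappa_n\ge c\,\varepsilon_n^{1/2}/n$.

- In the two crossings, $\nu[\overline G_{n\pm1}]-DA_n$ contributes $O(n^C\varepsilon_n)=o(1)\kappa_n$, by Lemma 3.2.
- In the two crossings, $\nu[G_{n\pm1}-\overline G_{n\pm1}]$ contributes at most $\kappa_n/20$, by Lemma 3.3.
- Beam $n$ itself contributes $O(n^C\varepsilon_n)$, by (2.2).
- By Lemma 2.2, every other meeting with a beam $j$ occurs after both $T_n$ and $T_j$. Then $\kappa_n=C_1$, and the total contribution is $o(1)$ by (2.2).
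- The term $\nu[E]$ contributes $O(t_n)$ up to time $3t_n$, and at most $C_1/10$ in all.

Thus $\|\widetilde\phi\|\le1$. The first part does not depend on the unknowns. For the other four we use $|G_j-G_j'|\le e^{\kappa_j}\kappa_j\overline G_j\|\phi-\phi'\|$ in the same bounds, and obtain

$$
\|\widetilde\phi-\widetilde\phi'\|\le\tfrac1{10}\big(\|\phi-\phi'\|+\|h_2-h_2'\|\big).
$$

For large $N$ the map is a contraction. Its fixed point satisfies $\|h_1\|+\|h_2\|=o(1)$.

**Step 3. The two solutions.** Let $w=M^{-1/2}(F-M)$. Summing (2.1) over the indices with $t_n\le2t$ gives

$$
\sup_x\int G(t)\,d\xi\le Ct^{-11/10},\qquad \|G(t)\|_{L^2}\le Ct^{2/5}.\tag{4.5}
$$

So $\nu[G]G\in L^1_tL^2$. All other collision terms, multiplied by $M^{-1/2}$, lie in $L^\infty_tL^2$ by (2.1), (2.3) and (2.4). Hence $w\in C_tL^2$ is a solution. Its datum is $u_0=M^{-1/2}h_2(0)$, where $|h_2(0)|\le o(1)m_{2/5}$.

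Next we solve

$$
h(t)=h_2(0,x-t\xi,\xi)+\int_0^t\chi_{Q_R}Q(M+h,M+h)\,d\tau
$$

with the weight $e^{\mu(t-T)}m_{2/5-t/(20T)}$. The forward analogue of (4.4) makes this a contraction, and its solution obeys $|h|\le o(1)m_{7/20}$. Then $u=M^{-1/2}h$ satisfies (1).

Between $I_n$ and $I_{n-1}$, the function $G_n$ has mass at least $d_n^2$, and its support in $x$ has volume at most $Cd_n^2\ell_n$. At these times $\|w(t)\|_{L^\infty_xL^2_\xi}\ge c/\ell_n-C$. Therefore $w\ne u$ on every initial time interval.

The support of $\widehat G_n(t)$ in $x$ has volume at most $C\eta_n^2t^3$. Its sections in $\xi$ have volume at most $C\eta_n^2(t_n/t)^2$. Since $2/q'>4/3$,

$$
\|\widehat G_n(t)\|_{L^q_xL^{q'}_\xi}\le C\varepsilon_n^{-3}(t_n/t)^{1/3}t^{3/q-1}.
$$

Thus $\|w(t)\|_{L^q_xL^{q'}_\xi}\le C_\epsilon t^{3/q-1-\epsilon}$ for every $\epsilon>0$, which proves (3).

**Step 4. Positivity of the initial density.** Let $R<\infty$. In this step constants may depend on $R$. Put $Y=M+h_2$, so that $F(0)=Y(0)$. Between jumps,

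$$
DY=\nu[G]Y-2Q^+(G,E)+Q^+(E,E)-\nu[E](Y+h_1).\tag{4.6}
$$

By (2.3), $\nu[E]=\nu[M]+o(1)>0$ and $Q^+(E,E)=\nu[E]M+o(1)$ on $Q_R$. By (2.6), $\int_\Pi E\ge c$ for every plane that meets $Q_R$. So (1.1) gives

$$
2Q^+(G,E)\ge c_0\nu[G]\quad\text{on }Q_R,
$$

for some $0<c_0\le\frac12\min_{Q_R}M$. Since $h_1\ge0$, (4.6) implies $DY\le C_0$ wherever $0\le Y\le c_0$. Here $c_0$ and $C_0$ do not depend on $N$.

Let $t_*=\min(T,c_0/(2C_0))$. On $[t_*,T]$ there are no jumps, and $\nu[G]=o(1)$. There (4.6) gives $Dh_2\le-\nu[F]h_2+o(1)$. As $h_2(T)=0$, we get $h_2(t_*)\ge-o(1)$, so $Y(t_*)\ge c_0$. Following the line backward from $t_*$, we conclude that

$$
Y(0)\ge c_0-C_0t_*-2\sum_{n\ge N}t_n>0 .
$$

**Step 5. Sobolev regularity.** Now $N$ is fixed. Multiplicative constants may depend on all parameters, but exponents of $r$ below are absolute. By Step 3, Lemma 4.2 applies to both $F$ and $G$. Along a line with $\xi\in Q_R$,

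$$
G_n(T)=P_ne^{-\int_{t_n^+}^T\nu[F]},\qquad h_1(T)=\int_0^Te^{B(\tau,T)}Q^+(G,G)\,d\tau,
$$

$$
F(t)=e^{\int_t^T\nu[F]}\big(M+h_1(T)-G(T)\big)-\int_t^Te^{\int_t^\tau\nu[F]}Q^+(F,F)\,d\tau .
$$

Let $|\theta|\le r\ll1$. Let $\Sigma$ be the set of $\xi$ such that both $\xi$ and $\xi+\theta''$ lie in

$$
Q_R\cap\{|\xi_\perp|\ge r,\ |\xi|^2\le\log(1/r)\}.
$$

At these velocities only beams with $\eta_n\ge r$ occur. For them, $P_n(T)$ has supremum and total variation at most $Cr^{-C}$. The line integrals of $Q^+(G,G)$ and $|Q^+(F,F)|$ are at most $Cr^{-1/2}$.

Each exponential above is at most $Cr^{-C}$ wherever the factor that it multiplies is nonzero. For the three formulas this follows, respectively, from $A_n+\phi_n\le k_n+C_1$, from Proposition 3.4, and from $\nu[F]\le C\langle\xi\rangle$. We may thus truncate the exponential function at height $Cr^{-C}$, which makes it Lipschitz with the same constant. Taking differences and applying Lemma 4.2, we obtain

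$$
\sup_t\|\Delta_\theta F(t)\|_{L^1(\mathbb T^3\times\Sigma)}\le Cr^{-C}|\theta|^{1/8}.
$$

At these velocities $F$, $M^{-1/2}$ and $\nabla M^{-1/2}$ are bounded by $Cr^{-C}$. Hence

$$
\sup_t\|\Delta_\theta w(t)\|_{L^2(\mathbb T^3\times\Sigma)}\le Cr^{-C}|\theta|^{1/16}.
$$

If $\xi\notin\Sigma$, both velocities lie in

$$
\{|\xi_\perp|\le2r\}\cup\{|\xi|^2\ge\tfrac12\log(1/r)\}\cup\{\operatorname{dist}(\xi,\mathbb R^3\setminus Q_R)\le r\}.
$$

On this set $w(t)$, extended by zero, has $L^2$ norm at most $Cr^c$. For $h_1+h_2$ this follows from the bound by $m$. Beam $n$ contributes at most $Ct_n^{2/5}\min(1,r/\eta_n)\le C(t_nr)^{1/10}$.

Taking $r$ to be a small power of $|\theta|$ gives $\sup_t\|\Delta_\theta w(t)\|_{L^2}\le C|\theta|^{3s_0}$ for an absolute $s_0\in(0,\frac13)$. Thus $w\in L^\infty_tH^{2s_0}(\mathbb T^3\times\mathbb R^3)$. Together with $w\in C_tL^2$, this proves (2). $\square$

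## 5. Total Error Estimates

### 5.1. Lower bounds

**Theorem 5.1.** *Let $0\le s\le s_0$, and let $u,w$ be the solutions constructed in Theorem 4.1 on $[0,T+1]$.*

1. *If $12\le R<\infty$, there are tanh networks $\widehat u_j$ such that $\mathcal E_G^i+\mathcal E_G^t+\mathcal E_G^b\to0$, while $\widehat u_j\to w\ne u$ in $L^2([0,T]\times\mathbb T^3\times Q_R)$. They are bounded in $L^2_tH^s$, and in each norm $\|\cdot\|_{p,q}$ with $1/p+3/q>1$.*
2. *If $R=\infty$, there are $R_j\to\infty$, $\lambda_j>0$ and tanh networks $\widehat u_j$ for which the proviso in (1.3) holds and $\mathcal E_G^2\exp(C\mathcal E_G^2/\lambda_j)\to0$ for every $C$, while $\mathcal E\to\|u-w\|_{L^2}>0$. Thus (1.3) is false with an $H^s$ penalty.*

*Proof.* (1) For $f,g$ supported in $Q_R$,

$$
\|Q^+(f,g)\|_{L^2(Q_R)}\le C_R\|f\|_{L^1}\|g\|_{L^2}.\tag{5.1}
$$

This follows from the second formula in (1.1), by Minkowski's inequality, polar coordinates about $\xi_1$, and the Cauchy–Schwarz inequality on each plane.

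For small $\tau>0$, the shift $w^\tau=w(\cdot+\tau)$ has zero PDE residual. As $\tau\to0$ it converges to $w$ in $C([0,T];L^2)$. On a neighborhood of $[0,T]$ we have $w^\tau\in L^\infty_{t,x}L^1_\xi$ and $Dw^\tau\in L^2$, by (4.5).

Mollify $w^\tau$ in $(t,x)$, which commutes with $D$. The mollified functions converge in $L^2$ and stay bounded in $L^\infty_{t,x}L^1_\xi$. By (5.1) and dominated convergence, their collision terms converge in $L^2$. Then mollify in $\xi$ at a much smaller scale. We obtain smooth periodic functions that tend to $w$, whose residuals tend to zero and whose penalties are bounded.

Finally, tanh networks are dense in $C^1$ on a compact box [16, Theorem 4.1]. All the residuals and penalties in the statement are continuous in that norm.

(2) Truncation to $Q_{R_j}$ changes $F$ only by the tail of $h_2$, which is at most $e^{-cR_j^2}m_{1/3}$. By Proposition 2.1 and (2.1), the PDE residual of $w$ on $Q_{R_j}$ is then $O(e^{-cR_j^2})$ in $L^2$.

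The approximation in (1) gives networks within $1/j$ of $w$ whose three residuals are $O(e^{-cR_j^2})$. Their $L^2_tH^s$ norms lie between two positive constants. Take $\lambda_j=e^{-c'R_j^2}$ with $c'$ small. Then

$$
c\lambda_j\le\mathcal E_G^2\le C\lambda_jR_j .
$$

The proviso follows from the Gaussian decay of $u$, and $\lambda_jR_je^{CR_j}\to0$. $\square$

### 5.2. The matching upper bound

We use the kinetic Strichartz estimate [3, 12]. If $2<b<3$ and $2/a=3(1-2/b)$, then

$$
\|f_0(x-t\xi,\xi)\|_{L^a_tL^b_xL^{b'}_\xi}\le C\|f_0\|_{L^2(\mathbb R^6)}.\tag{5.2}
$$

It also holds on $[0,T]\times\mathbb T^3\times Q_R$ for $R<\infty$, since only finitely many periods are involved.

**Theorem 5.2.** *Let $R<\infty$, $1\le p<\infty$, $3<q<\infty$ and $1/p+3/q\le1$. Let $u$ be a regular solution of (1.2). There is a constant $C=C(T,R,p,q,u)$ such that every $C^1$ function $\widehat u$ on the closed box satisfies*

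$$
\sup_{t\le T}\|(u-\widehat u)(t)\|_{L^1}\le C\big(\mathcal E_G^i+\mathcal E_G^t+(\mathcal E_G^b)^{1/2}\big)\exp\big(C\|\widehat u\|_{p,q}^p\big).
$$

*Proof.* By decreasing $p$, we may assume $1/p+3/q=1$. Let $g=\widehat u-u$ and $\varrho=\|g\|_{L^1_\xi}$. Inside the box,

$$
\|Dg\|_{L^1_\xi}\le\|\mathcal R_i\|_{L^1_\xi}+C(\varrho+\varrho^2).
$$

Fix an interval $I=[\tau_0,\tau_1]$. On each line, let $g^*$ be the sum of $|g(\tau_0)|$, of $\int_I|Dg|$, and of the absolute jumps of $g$ across the faces during $I$. Then $g^*$ is constant along lines and dominates $|g|$ on $I$. Its mass $\Lambda=\|g^*\|_{L^1_{x,\xi}}$ is finite, and

$$
\Lambda\le\|g(\tau_0)\|_{L^1}+C\big(\mathcal E_G^i+(\mathcal E_G^b)^{1/2}\big)+C|I|\Lambda+C\int_I\int\varrho^2\,dx\,dt .
$$

Let $b=2q'$. By Hölder's inequality, $\varrho^2\le\|g\|_{L^{q'}_\xi}\|\sqrt{g^*}\|_{L^{b'}_\xi}^2$. Applying (5.2) to $\sqrt{g^*}$ with $a=2p'$, we get

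$$
\int_I\int\varrho^2\,dx\,dt\le C\Lambda\|g\|_{L^p(I;L^q_xL^{q'}_\xi)} .
$$

Divide $[0,T]$ into at most $C(1+\|\widehat u\|_{p,q}^p)$ intervals, on each of which the last two terms in the bound for $\Lambda$ sum to at most $\Lambda/2$. Iterating over these intervals proves the estimate. $\square$

**Remark 5.3.** The $L^2_tH^1$ norm dominates $\|\cdot\|_{2,6}$. So, on a fixed cube, networks with vanishing residuals and bounded $H^1$ penalty converge in $L^1$ to the regular solution of (1.2). By interpolation they also converge in $L^2$.

## 6. Conclusion

Under the hypothesis that [1] places on the exact solution, a penalty must do more than provide compactness. It must also exclude exact solutions with sign-changing density that branch from the same datum. For hard spheres on a fixed cube with $R\ge12$, the norms $\|\cdot\|_{p,q}$ do so precisely when $1/p+3/q\le1$. In the Sobolev scale, order $1$ suffices and orders up to $s_0$ do not.

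We have not determined the critical Sobolev order between $s_0$ and $1$. We also do not know whether the datum can be taken smooth, or whether its density can be taken positive when $R=\infty$.
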